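\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator*{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\uc}{\mathrm{uc}}
\newcommand{\orc}{\mathrm{orc}}
\newcommand{\aug}{\mathrm{aug}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

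\title{A Fundamental Theorem of Learning\\ for Disintegrated Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disintegrated bound certifies one hypothesis drawn from a learned posterior.
However, it has remained open which notion of PAC-learnability such bounds capture, and when they are stronger than uniform convergence.
We answer both questions for agnostic learning with a bounded loss on a compact hypothesis set, with no assumption on the formula of the bound.
A problem is learnable with disintegrated bounds if and only if it stays learnable when an adversary who has seen the sample appends data that must be fitted too.
This happens exactly when, on most samples, the hypotheses that generalize include a near-optimal one for every distribution.
We also prove that \emph{every} averaged bound that certifies learning can be disintegrated, at a square-root cost in accuracy which is optimal.
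Disintegrated bounds learn the same problems as uniform convergence for classification and for convex losses, and strictly more problems in general.
\end{abstract}

\section{Introduction}

The fundamental theorem of statistical learning says that a class of binary classifiers is PAC-learnable exactly when its empirical risks converge uniformly \citep{Vapnik1998}.
It thus identifies the problems that one type of generalization bound is able to solve.
For general losses the equivalence breaks down \citep{SSSS2010}, and uniform convergence can be vacuous for overparametrized models \citep{Nagarajan2019}.
PAC-Bayesian bounds \citep{McAllester1998} are a standard alternative, but they control a risk \emph{averaged} over a posterior.
\emph{Disintegrated} bounds instead control the risk of a single hypothesis drawn from that posterior \citep{Catoni2007,Blanchard2007,Rivasplata2020}.
\citet{Viallard2024} turned them into practical learning algorithms, and derandomization continues to be developed for particular models and losses \citep{Bastian2026,Lemire2026}.
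These works prove that specific formulas are valid.
They do not say what disintegration can achieve in principle.\\

\noindent In this paper, we solve the problem with which \citet{Viallard2024} conclude: find a notion of PAC-learnability that fits disintegrated bounds, and use it to compare them with uniform convergence.
We consider all valid bounds, whether or not they are built from a prior and a divergence.
Our main result, Theorem~\ref{thm:main}, describes the problems that they can learn in three ways.
\textbf{(a)}~These are the problems that remain learnable when an adversary inspects the sample and augments it with further data.
\textbf{(b)}~They are the problems in which near-optimal hypotheses that generalize merely \emph{exist}, for every task and on most samples.
Finding these hypotheses seems to require knowing the data distribution, yet we show that a fixed randomized rule does as well.
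\textbf{(c)}~They are the problems that averaged bounds can learn.
Behind this last statement is a general disintegration procedure that needs no prior, margin or smoothness.
It shows that disintegration adds exactly one thing to uniform convergence, namely randomized rounding.\\

\noindent Section~\ref{sec:setting} defines the three types of bounds.
Section~\ref{sec:main} states the characterization and the two theorems on which it rests.
Section~\ref{sec:action} uses it to compare disintegration with uniform convergence, and Section~\ref{sec:sharp} shows that its two main quantitative losses cannot be avoided.
We conclude in Section~\ref{sec:conclu}.
Complete proofs are in the Appendix.

\section{Setting and basics}
\label{sec:setting}

\subsection{General notations}

A \emph{learning problem} consists of a set of examples $\Z$, a compact Hausdorff space of hypotheses $\Hc$, and a loss $\ell:\Hc\times\Z\to[0,1]$ that is continuous in $h$ for each $z$.
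This covers all finite hypothesis sets, and all loss classes $\{\ell(h,\cdot)\}$ that are closed under pointwise convergence.
None of the constants in Section~\ref{sec:main} depends on the problem.
We write $\M(\Hc)$ for the weak-$*$ compact set of Radon probability measures on $\Hc$, and $[n]=\{1,\dots,n\}$.

Distributions on $\Z$ range over the set $\Delta$ of finitely supported distributions.\footnote{This only serves to avoid measurability assumptions. If $\Hc$ is metrizable and each $\ell(h,\cdot)$ is measurable, the bounds that we construct hold for all distributions; see Appendix~\ref{ap:families}.}
The data distribution is $\D$, and a sample $\Sc\sim\D^m$ is identified with its empirical distribution.
We call a distribution $\T\in\Delta$ a \emph{task} when it only serves as an objective to minimize.
For a finitely supported measure $\mu\ge0$, the risk, the optimal risk and the excess risk are
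\[
R_\mu(h)\triangleq\sum_z\mu(z)\ell(h,z),\qquad R^*(\mu)\triangleq\min_{h\in\Hc}R_\mu(h),\qquad \Ex_\mu(h)\triangleq R_\mu(h)-R^*(\mu).
\]
The function $R^*$ is concave and positively homogeneous.
For $\Q\in\M(\Hc)$, the quantities $\ell(\Q,z)$, $R_\mu(\Q)$ and $\Ex_\mu(\Q)$ are expectations over $h\sim\Q$.
An \emph{algorithm} is a map $\Sc\mapsto\Q_\Sc$ from $\Z^m$ to $\M(\Hc)$.
In the next three definitions, $m$ and $\delta$ are fixed, and bounds are Borel functions of $h$.

\subsection{Uniform convergence bound}

A \emph{uniform convergence bound} is a function $B$ such that, for every $\D$,
\[
\PP_{\Sc\sim\D^m}\Big[\forall h\in\Hc,\ R_\D(h)-R_\Sc(h)\le B(h)\Big]\ge1-\delta .
\]
Since $B$ may depend on $h$, the bound is allowed to be informative on a well-chosen subclass only.

\subsection{Averaged bound}

An \emph{averaged bound} is a function $B$ such that, for every $\D$,
\[
\PP_{\Sc\sim\D^m}\Big[\forall \Q\in\M(\Hc),\ R_\D(\Q)-R_\Sc(\Q)\le B(\Q)\Big]\ge1-\delta .
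\]
The classical PAC-Bayesian bounds are of this type.

\subsection{Disintegrated bound}

A \emph{disintegrated bound} is a function $B$ such that, for every $\D$ and every algorithm,
\begin{equation}\label{eq:weak}
\PP_{\Sc\sim\D^m,\,h\sim\Q_\Sc}\Big[R_\D(h)-R_\Sc(h)\le B(\Q_\Sc,h)\Big]\ge1-\delta .
\end{equation}
We call it \emph{strong} if $B$ does not depend on $h$ and Equation~\eqref{eq:weak} holds with $|R_\D(h)-R_\Sc(h)|$.
The results of \citet{Catoni2007}, \citet{Blanchard2007} and \citet{Rivasplata2020} yield disintegrated bounds.
The strong form is the one of \citet[Eq.~(5)]{Viallard2024}.
For any fixed prior $\mathcal P$, their Theorem~2, with the moment bound of \citet{Maurer2004} and Pinsker's inequality, gives the strong bound
\begin{equation}\label{eq:renyi}
B(\Q)=\sqrt{\frac1{2m}\Big[D_2(\Q\|\mathcal P)+\ln\frac{16\sqrt m}{\delta^3}\Big]},
\end{equation}
where $D_2$ is the R\'enyi divergence of order $2$.

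In all three definitions, the function $B$ is chosen before seeing any data.
Without this convention there is nothing to compare: a test-set bound, which is uniform convergence on one learned hypothesis, certifies every learnable problem.

\section{Learnability with disintegrated bounds}
\label{sec:main}

\subsection{Form of a learnability guarantee}

We ask that an algorithm learns, and that the bound certifies its output.

\begin{definition}\label{def:learn}
A problem is \emph{learnable with bounds of a given type} if, for every $\eps\in(0,1)$, there are a sample size $m$, a bound $B$ of this type with $\delta=\eps$, and an algorithm such that, for every $\D$,
\[
\PP_{\Sc\sim\D^m,\,h\sim\Q_\Sc}\Big[\Ex_\D(h)\le\eps\ \text{ and }\ B\le\eps\Big]\ge1-\eps .
\]
Here $B$ stands for $B(h)$, $B(\Q_\Sc)$ or $B(\Q_\Sc,h)$, according to the type.
\end{definition}

\noindent What matters in a bound is the family of posteriors on which it is small.
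For a nonempty family $\QQ\subseteq\M(\Hc)$, let
\begin{align*}
\bias(\QQ)&\triangleq\sup_{\T}\inf_{\Q\in\QQ}\Ex_\T(\Q),\\
\avg_m(\QQ)&\triangleq\sup_\D\EE_{\Sc\sim\D^m}\sup_{\Q\in\QQ}\big|R_\D(\Q)-R_\Sc(\Q)\big|,\\
\dis_m(\QQ)&\triangleq\sup_\D\EE_{\Sc\sim\D^m}\sup_{\Q\in\QQ}\EE_{h\sim\Q}\big|R_\D(h)-R_\Sc(h)\big|,
\end{align*}
and let $\avg^+_m(\QQ)$ be $\avg_m(\QQ)$ without the absolute value.
The sample complexity $m_\avg(\eps)$ is the least $m\ge1$ for which some family has $\bias(\QQ)\le\eps$ and $\avg_m(\QQ)\le\eps$; it is infinite if there is none.
We define $m_\dis(\eps)$ in the same way with $\dis_m$, and $m_\uc(\eps)$ by allowing only families of Dirac measures.
Thus $m_\avg\le m_\dis\le m_\uc$.
We call a sample complexity \emph{finite} if it is finite at every $\eps>0$.

\begin{proposition}\label{prop:families}
A problem is learnable with uniform convergence bounds if and only if $m_\uc$ is finite, and with averaged bounds if and only if $m_\avg$ is finite.
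If $m_\dis$ is finite, it is learnable with strong disintegrated bounds.
If it is learnable with disintegrated bounds, then $m_\avg$ is finite.
\end{proposition}

\subsection{Our main contribution: a characterization}

The characterization involves three notions, none of which mentions a bound.

\paragraph{Learning under augmentation.}
After seeing $\Sc\sim\D^m$, an adversary appends an arbitrary weighted data set $\T$, and decides which share $t$ of the pooled data comes from $\Sc$.
One may think of synthetic examples, or of a second task built from the errors made on a first one.
The learner must do well on the mixture in which $\Sc$ is replaced by its population.

\begin{definition}\label{def:aug}
Let $m_\aug(\eps)$ be the least $m\ge1$ for which some map $A:\Z^m\times\Delta\times[0,1]\to\M(\Hc)$ satisfies, for every $\D$,
\[
\EE_{\Sc\sim\D^m}\ \sup_{\T\in\Delta,\ t\in[0,1]}\Ex_{t\D+(1-t)\T}\big(A(\Sc,\T,t)\big)\le\eps .
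\]
The problem is \emph{PAC-learnable under augmentation} if $m_\aug$ is finite.
\end{definition}

\noindent Fixing $t=1$ gives ordinary agnostic PAC-learnability.
The learner is unrestricted: it is told which examples were appended, and it does not have to produce a certificate.

\paragraph{The oracle gap.}
Consider an oracle that knows both $\D$ and $\Sc$.
Given a task $\T$, it must return an $\eta$-optimal hypothesis for $\T$, and it picks the one that overfits $\Sc$ the least.
Its worst gap over all tasks is measured by
\[
\kappa_\eta(\mu,\nu)\triangleq\sup_{\T\in\Delta}\ \min_{h:\,\Ex_\T(h)\le\eta}\big[R_\mu(h)-R_\nu(h)\big],
\qquad
\orc_m(\eta)\triangleq\sup_\D\EE_{\Sc\sim\D^m}\kappa_\eta(\D,\Sc).
\]
Let $m_\orc(\eps)$ be the least $m\ge1$ with $\orc_m(\eps)\le\eps$.
A small oracle gap means that, on most samples, the hypotheses that generalize include a near-optimal one for every task.

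\paragraph{Roundings.}
Let $\G\subseteq[0,1]^\Z$ be compact for pointwise convergence.
Its elements need not be losses of hypotheses.
Put $\uc_m(\G)\triangleq\sup_\D\EE_{\Sc\sim\D^m}\sup_{g\in\G}|\EE_\D g-\EE_\Sc g|$.
A posterior $\Q$ is an \emph{$\eta$-rounding} of $\G$ if there is a random pair $(h,g)$, with a Radon law on $\Hc\times\G$, such that $h\sim\Q$ and
\[
\forall z\in\Z,\qquad\EE\big|\ell(h,z)-g(z)\big|\le\eta .
\]
Each draw $h$ may be far from $g$ on a complicated set of examples, provided that any given example rarely falls in this set.

\begin{theorem}[Fundamental Theorem for Disintegrated Bounds]\label{thm:main}
For any learning problem, the following statements are equivalent.
\begin{enumerate}
\item[(i)] It is learnable with disintegrated bounds.
\item[(ii)] It is learnable with strong disintegrated bounds.
\item[(iii)] It is learnable with averaged bounds.
\item[(iv)] It is PAC-learnable under augmentation.
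\item[(v)] For every $\eta>0$, we have $\orc_m(\eta)\to0$ as $m\to\infty$.
\item[(vi)] For every $\eps>0$, there are $m$ and a compact class $\G$ with $\uc_m(\G)\le\eps$ whose $\eps$-roundings form a family of bias at most $\eps$.
\end{enumerate}
Moreover, for any $\eps\in(0,1]$ and $\gamma=\eps^2/42$, we have
\begin{align}
m_\dis(\eps)&\le m_\avg(\eps^2/16),\label{eq:dis}\\
m_\avg(\eps)&\le\max\big\{\lceil\eps^{-2}\rceil,\ m_\orc\big(\gamma/m_\orc(\gamma)\big)\big\},\label{eq:avg}\\
m_\orc(\eps)&\le\big\lceil34\,\eps^{-4}\,m_\aug(\eps^4/34)^2\big\rceil,\label{eq:orc}\\
m_\aug(\eps)&\le m_\avg(\eps/5),\label{eq:aug}
\end{align}
where a right-hand side that involves an infinite sample complexity is infinite.
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{ap:main} for details)]
Equations~\eqref{eq:avg} and~\eqref{eq:dis} follow from Theorems~\ref{thm:select} and~\ref{thm:round} below.
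Equation~\eqref{eq:aug} is obtained by minimizing the pooled empirical risk over a good family.
For Equation~\eqref{eq:orc}, we run the learner on a small subsample of $\Sc$, which looks like a sample from $\D$ and also like a sample from $\Sc$.
Its outputs then give approximate slopes of both concave functions $\lambda\mapsto R^*(\D+\lambda\T)$ and $\lambda\mapsto R^*(\Sc+\lambda\T)$.
Integrating the slopes compares the two functions for all $\T$ at once, and this controls the oracle gap.
\end{proof}

\noindent In particular, if one of $m_\dis$, $m_\avg$, $m_\aug$, $m_\orc$ is at most $d\eps^{-p}$ for all $\eps\in(0,1]$, then all four are bounded by a polynomial in $d$ and $1/\eps$ that depends only on $p$.

Theorem~\ref{thm:main} reduces the comparison with uniform convergence to an exchange of quantifiers.
Uniform convergence needs \emph{one} set of hypotheses that solves every task and generalizes on most samples.
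Disintegration needs only that most samples admit \emph{some} such set, which may depend on the sample and on the unknown distribution.

\subsection{Removing the oracle}

The oracle uses information that no learner has.
The next theorem replaces it with a rule $\T\mapsto\Q_\T$ that sees neither $\D$ nor $\Sc$.
The price depends on the optimism of the minimal training risk,
\[
W_k\triangleq\sup_\D\Big[R^*(\D)-\EE_{\Sc\sim\D^k}R^*(\Sc)\Big]\ \ge 0 .
\]

\begin{theorem}[Oblivious Selection]\label{thm:select}
For any integers $m,k\ge1$, for any $\eta>0$ and $\beta\in(0,1]$, there is a family $\QQ$ with
\[
\bias(\QQ)\le\beta\qquad\text{and}\qquad\avg^+_m(\QQ)\le\orc_m(\eta)+\frac2\beta\,(W_k+k\eta).
\]
Conversely, any family satisfies $\orc_m(\eta)\le\avg_m^+(\QQ)+2\,\bias(\QQ)/\eta$.
Finally, $W_k\le\orc_k(\eta)+\eta$.
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{ap:select} for details)]
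By a minimax argument, it suffices to answer an adversary who announces the joint law of $(\D,\Sc,\T)$.
For each $\T$ we then need a hypothesis with a small gap between $\EE[\D\,|\,\T]$ and $\EE[\Sc\,|\,\T]$.
These are mixtures of arbitrarily many pairs, and the oracle may answer differently on each.
We show that $R^*$ changes by at most $W_k$ on average when a mixture is replaced by $k$ of its components drawn at random.
These $k$ components can then be exchanged one at a time, with one call to the oracle each.
\end{proof}

\noindent When $W_k\to0$, the first two statements give an identity at every sample size:
\[
\lim_{\beta\to0}\ \inf_{\bias(\QQ)\le\beta}\avg_m^+(\QQ)=\lim_{\eta\to0}\orc_m(\eta).
\]
In this limit, knowing the distribution and the sample is of no help in avoiding overfitting.

\subsection{Disintegrating an arbitrary averaged bound}

A family with a small averaged gap can have a large disintegrated gap.
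For instance, the uniform posterior on a binary classifier and its negation has a constant averaged loss, however much the classifier overfits.
The posteriors must therefore be changed.
Given $\QQ$, let $\G_\QQ$ be the class of functions $\ell(\Q,\cdot)$ with $\Q$ in the closed convex hull of $\QQ$.
It is compact and convex, and $\uc_m(\G_\QQ)=\avg_m(\QQ)$.

\begin{theorem}[General Disintegration]\label{thm:round}
For any family $\QQ$ with $\bias(\QQ)\le\beta$, for any $\eta\in(0,1]$, for any $h_0\in\Hc$, there is an $(\eta+2\beta)$-rounding $\Q$ of $\G_\QQ$ such that
\[
\forall z\in\Z,\qquad \ell(\Q,z)\le\ell(h_0,z)+\beta/\eta .
\]
Consequently, the family $\QQ'$ of all $(\eta+2\beta)$-roundings of $\G_\QQ$ satisfies, for every $m$,
\[
\bias(\QQ')\le\beta/\eta\qquad\text{and}\qquad\dis_m(\QQ')\le\avg_m(\QQ)+2\eta+4\beta .
\]
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{ap:round} for details)]
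Since $\QQ$ competes with $\Hc$ on every task, each hypothesis is dominated pointwise, up to $\beta$, by a mixture of posteriors from $\QQ$.
We start from $h_0$, repeatedly replace the current hypothesis with a draw from its dominating mixture, and stop after about $1/\eta$ steps.
On any example, the loss can exceed that of the dominating mixture only by the amount that its expectation drops at the next step.
These drops add up to at most $1$, so the drop at a random step is at most $\eta$.
\end{proof}

\subsection{Comparison with earlier results}

For binary classification, \citet{Moran2023} show that learning with a small KL or R\'enyi divergence from a fixed prior is equivalent to pure private learning.
Thresholds cannot be learned in this way \citep{Livni2020}, although they satisfy uniform convergence.
These results concern particular complexity terms, whereas Theorem~\ref{thm:main} concerns all valid bounds and general losses.
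In the general setting, \citet{SSSS2010} characterize ordinary learnability by stability, and \citet{Vapnik1998} recovers one-sided uniform convergence on all of $\Hc$ by requiring strict consistency of empirical risk minimization.
Definition~\ref{def:aug} puts no restriction on the learner.

\citet{Negrea2020} propose to analyze a predictor through a coupled surrogate that lies in a uniformly convergent class.
Our roundings are surrogates in this sense, and statement~\textit{(vi)} shows that their method is complete for learnability with disintegrated bounds.
The model closest to Definition~\ref{def:aug} is the monotone adversary of \citet{Larsen2026}, who appends correctly labeled examples while the target remains $\D$.
They observe that uniform convergence \emph{suffices} to resist this adversary.
In our agnostic model, where the appended data count in the objective, its disintegrated form is also \emph{necessary}.

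\section{The characterization in action}
\label{sec:action}

By Theorem~\ref{thm:main}, disintegration improves on uniform convergence exactly when the randomness of the rounding cannot be removed.
We now show that both cases occur.
The proofs are in Appendix~\ref{ap:action}.

\subsection{Specialization to classification and to convex losses}

\begin{theorem}\label{thm:collapse}
\textit{(a)} If $\Hc$ is a set of classifiers $\mathcal X\to\mathcal Y$, $\Z=\mathcal X\times\mathcal Y$ and $\ell$ is the 0-1 loss, then any family satisfies
\[
\uc_m\big(\{\ell(h,\cdot):h\in\Hc\}\big)\le\avg_m(\QQ)+2\,\bias(\QQ).
\]
\textit{(b)} If $\Hc$ is a compact convex subset of a Hausdorff locally convex space and $\ell$ is convex in $h$, then $m_\uc(\eps)\le m_\avg(\eps^2/16)$ for any $\eps\in(0,1]$.

In both cases, the statements of Theorem~\ref{thm:main} are equivalent to learnability with uniform convergence bounds.
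\end{theorem}

\noindent For convex problems this restores the classical equivalence between learning and uniform convergence, once learning is understood under augmentation.
Part~\textit{(a)} relies on competing with $\Hc$ on all distributions.
Under a margin assumption, PAC-Bayesian bounds are dimension-free, while no class of bounded VC dimension extends the large-margin halfspaces \citep{Bourneuf2026}.

\subsection{A problem on which disintegration beats uniform convergence}

A transmitter chooses one of $4^n$ channels in each band $n\ge1$, and an example jams at most $2^n$ channels of one band.
Formally, $\Hc=\prod_{n\ge1}[4^n]$, an example is a pair $(n,J)$ with $J\subseteq[4^n]$ and $|J|\le2^n$, and $\ell(h,(n,J))=\mathbf 1[h_n\in J]$.

\begin{proposition}\label{prop:jam}
This problem is learnable with the R\'enyi bound of Equation~\eqref{eq:renyi} from $O(\eps^{-2}\ln^2(2/\eps))$ examples, whereas $m_\uc(\eps)=\infty$ for every $\eps<1$.
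\end{proposition}

\subsection{A note about stochastic convex optimization}

Let $\Hc$ be the unit ball of the sequence space $\ell_2$, with the weak topology.
Let $\Z$ be the set of convex $1$-Lipschitz functions $\Hc\to[0,1]$ that depend on finitely many coordinates, and let $\ell(h,z)=z(h)$.
This problem is PAC-learnable, with expected excess risk $O(1/\sqrt m)$ \citep{SSSS2010}.
A construction of \citet{Feldman2016} shows that no choice of complexity term can certify this.

\begin{proposition}\label{prop:sco}
This problem is not learnable with disintegrated bounds.
For its restriction to $\mathbb R^d$ and any $\eps<1/20$, we have $m_\dis(\eps)\ge m_\avg(\eps)=\Omega(d)$.
\end{proposition}

\noindent Hence, the classes of learnable problems are ordered as follows:
\[
\text{uniform convergence}\ \subsetneq\ \text{disintegrated}=\text{averaged}=\text{under augmentation}\ \subsetneq\ \text{PAC}.
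\]

\section{Toward sharp sample complexities}
\label{sec:sharp}

Two features of Theorem~\ref{thm:main} may look like artifacts of the proofs.
Equation~\eqref{eq:dis} squares the accuracy, and Equation~\eqref{eq:avg} uses the oracle at an accuracy that depends on its own sample complexity.
Both are needed.

\begin{theorem}\label{thm:sharp}
Let $N\ge1$ be any integer.

\textit{(a)} For any integer $L\ge2$ and $\eps=1/(8L)$, there is a finite problem with $m_\avg(64\eps^2)\le4L^4$ and $m_\dis(\eps)>N$.

\textit{(b)} For any integer $r\ge2$, there is a finite problem with $m_\orc(2/r)\le64r^{10}$ and $m_\avg(1/20)>N$.
\end{theorem}

\noindent By part~\textit{(a)}, the accuracy $\eps^2/16$ in Equation~\eqref{eq:dis} cannot be relaxed to $64\eps^2$, even with an arbitrary increase of the sample size.
By part~\textit{(b)}, the oracle complexity at an accuracy fixed in advance never bounds $m_\avg(1/20)$.
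We do not claim that the exponents in Equations~\eqref{eq:avg} and~\eqref{eq:orc} are optimal.

\section{Conclusion and future works}
\label{sec:conclu}

PAC-learnability under augmentation plays for disintegrated bounds the role that PAC-learnability plays for uniform convergence in binary classification.
In agnostic learning, certifying a single draw is possible whenever certifying an average is, and both amount to rounding a uniformly convergent class.

Our results have two limitations.
First, the selection rule comes from a minimax argument and is not an efficient algorithm.
It would be useful to find structural assumptions under which the resulting bound can be computed and optimized.
Second, the theory concerns learners that compete with their own hypothesis set on all distributions.
Theorems~\ref{thm:select} and~\ref{thm:round} both use this, the first by mixing tasks and the second by dominating every hypothesis.
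A characterization for improper learning, or under assumptions such as a margin, remains to be found.

\begin{thebibliography}{99}

\bibitem[Bastian et~al.(2026)]{Bastian2026}
Bastian, J., Leblanc, B., Germain, P., Habrard, A., Metzler, G., Morvant, E., Viallard, P. (2026). On the disintegration of the stochastic majority vote: From PAC-Bayesian bounds to a self-bounding algorithm. arXiv:2609.16803.

\bibitem[Blanchard and Fleuret(2007)]{Blanchard2007}
Blanchard, G., Fleuret, F. (2007). Occam's hammer. \emph{COLT}.

\bibitem[Bourneuf et~al.(2026)]{Bourneuf2026}
Bourneuf, R., Kiladjian, A., Thomass\'e, S. (2026). Ramsey obstructions to disambiguation. arXiv:2609.16359.

\bibitem[Catoni(2007)]{Catoni2007}
Catoni, O. (2007). \emph{PAC-Bayesian supervised classification: The thermodynamics of statistical learning}. IMS Lecture Notes 56.

\bibitem[Feldman(2016)]{Feldman2016}
Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}.

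\bibitem[Glicksberg(1952)]{Glicksberg1952}
Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS}, 3, 170--174.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 13--30.

\bibitem[Larsen et~al.(2026)]{Larsen2026}
Larsen, K.~G., Pabbaraju, C., Shetty, A. (2026). Learning with monotone adversarial corruptions. arXiv:2601.02193.

\bibitem[Lemire Paquin et~al.(2026)]{Lemire2026}
Lemire Paquin, A., Chaib-Draa, B., Gigu\`ere, P. (2026). Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105.

\bibitem[Livni and Moran(2020)]{Livni2020}
Livni, R., Moran, S. (2020). A limitation of the PAC-Bayes framework. \emph{NeurIPS}.

\bibitem[Maurer(2004)]{Maurer2004}
Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

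\bibitem[McAllester(1998)]{McAllester1998}
McAllester, D. (1998). Some PAC-Bayesian theorems. \emph{COLT}.

\bibitem[Moran et~al.(2023)]{Moran2023}
Moran, S., Schefler, H., Shafer, J. (2023). The Bayesian stability zoo. \emph{NeurIPS}.

\bibitem[Nagarajan and Kolter(2019)]{Nagarajan2019}
Nagarajan, V., Kolter, J.~Z. (2019). Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}.

\bibitem[Negrea et~al.(2020)]{Negrea2020}
Negrea, J., Dziugaite, G.~K., Roy, D.~M. (2020). In defense of uniform convergence: Generalization via derandomization with an application to interpolating predictors. \emph{ICML}.

\bibitem[Phelps(2001)]{Phelps2001}
Phelps, R.~R. (2001). \emph{Lectures on Choquet's theorem} (2nd ed.). Springer.

\bibitem[Rivasplata et~al.(2020)]{Rivasplata2020}
Rivasplata, O., Kuzborskij, I., Szepesv\'ari, C., Shawe-Taylor, J. (2020). PAC-Bayes analysis beyond the usual bounds. \emph{NeurIPS}.

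\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS2010}
Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K. (2010). Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2635--2670.

\bibitem[Vapnik(1998)]{Vapnik1998}
Vapnik, V. (1998). \emph{Statistical learning theory}. Wiley.

\bibitem[Viallard et~al.(2024)]{Viallard2024}
Viallard, P., Germain, P., Habrard, A., Morvant, E. (2024). A general framework for the practical disintegration of PAC-Bayesian bounds. \emph{Machine Learning}, 113. arXiv:2102.08649.

\end{thebibliography}

\appendix

\section*{Appendix}

Appendices~\ref{ap:families} to~\ref{ap:round} prove Proposition~\ref{prop:families} and Theorems~\ref{thm:select} and~\ref{thm:round}.
Appendix~\ref{ap:main} deduces Theorem~\ref{thm:main}.
Appendices~\ref{ap:action} and~\ref{ap:sharp} prove the results of Sections~\ref{sec:action} and~\ref{sec:sharp}.
We use the following standard form of the minimax theorem.

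\begin{lemma}\label{lem:minimax}
Let $K$ be a nonempty compact convex set, let $(L_a)_a$ be continuous affine functions on $K$, and let $c\in\mathbb R$.
If every finite convex combination of the $L_a$ is at most $c$ at some point of $K$, then some $q\in K$ satisfies $L_a(q)\le c$ for all $a$.
\end{lemma}

\begin{proof}
Take $a_1,\dots,a_n$.
If the compact convex image of $K$ under $(L_{a_1},\dots,L_{a_n})$ missed $(-\infty,c]^n$, a separating hyperplane would give a convex combination that exceeds $c$ on all of $K$.
So the closed sets $\{L_a\le c\}$ have the finite intersection property.
\end{proof}

\section{Proof of Proposition~\ref{prop:families}}
\label{ap:families}

We first pass from one-sided to two-sided gaps.

\begin{lemma}\label{lem:sym}
The quantities $\avg^+_m(\QQ)$, $\avg_m(\QQ)$ and $\dis_m(\QQ)$ are non-increasing in $m$, and
\[
\avg_m(\QQ)\le3\,\avg_m^+(\QQ)+\tfrac1{2\sqrt m}.
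\]
\end{lemma}

\begin{proof}
The three suprema over $\QQ$ are convex in $\Sc$, and an empirical distribution is the average of its leave-one-out versions.
This gives the monotonicity.

Let $X=\sup_\Q[R_\D(\Q)-R_\Sc(\Q)]$ and $Y=\sup_\Q[R_\Sc(\Q)-R_\D(\Q)]$.
Let $x_0$ be the gap of one fixed posterior of $\QQ$.
Since $\min(X,Y)\ge-|x_0|$, we have $\max(X,Y)\le X+Y+|x_0|$, and $\EE|x_0|\le\frac1{2\sqrt m}$.
It remains to prove that $\EE Y\le2\,\avg_m^+(\QQ)$.

Let $\Sc'$ be an independent copy of $\Sc$ and $U=(\Sc+\Sc')/2$.
By Jensen's inequality,
\[
\EE Y\le\EE\sup_\Q[R_\Sc(\Q)-R_{\Sc'}(\Q)]=2\EE\sup_\Q[R_U(\Q)-R_{\Sc'}(\Q)].
\]
By exchangeability, we may regard $\Sc'$ as a uniform $m$-subset of the $2m$ pooled points.
We compare it with a sample with replacement, as in \citet{Hoeffding1963}.
Draw $m$ of the $2m$ indices with replacement, call the resulting sample $\Sc''$, and let $\Sc'$ be a uniform $m$-subset containing these indices.
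By symmetry, this subset is uniform and, given the subset, the expectation of $\Sc''$ is $\Sc'$.
By Jensen's inequality, replacing $\Sc'$ with $\Sc''\sim U^m$ can only increase the last expectation, which is then at most $\avg_m^+(\QQ)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
\textbf{From families to bounds.}
Let $\beta=\eps^2/3$, and suppose that $\bias(\QQ)\le\beta$ and $\dis_m(\QQ)\le\beta$.
By continuity we may take $\QQ$ closed.
Set $B=\eps$ on $\QQ$ and $B=1$ elsewhere.
By Markov's inequality, $B$ is a strong disintegrated bound with $\delta=\beta/\eps\le\eps$.
Let the algorithm output some $\Q_\Sc\in\QQ$ with $\Ex_\Sc(\Q_\Sc)<2\beta$.
Then
\[
\EE R_\D(\Q_\Sc)\le\EE R^*(\Sc)+3\beta\le R^*(\D)+\eps^2,
\]
and Markov's inequality gives $\PP[\Ex_\D(h)>\eps]\le\eps$.
The same argument with $\avg_m$ gives an averaged bound.
For a family of Dirac measures, it gives a uniform convergence bound.

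\textbf{From bounds to families.}
Take $m$, $B$ and an algorithm as in Definition~\ref{def:learn}.
According to the type of $B$, let $\QQ$ be
\[
\{\text{Dirac at }h: B(h)\le\eps\},\qquad\{\Q:B(\Q)\le\eps\},\qquad\text{or}\qquad\Big\{\Q:\PP_{h\sim\Q}[B(\Q,h)\le\eps]\ge1-\eps\Big\}.
\]
For a task $\T$, apply the definition with $\D=\T$.
For some sample, $\Q_\Sc$ gives probability at least $1-\eps$ to the event $\{\Ex_\T(h)\le\eps,\ B\le\eps\}$.
Hence $\bias(\QQ)\le2\eps$ in the three cases.

In the first two cases, the validity of $B$ gives $\avg_m^+(\QQ)\le2\eps$.
In the third, fix $\D$ and consider any algorithm with values in $\QQ$.
The gap of its draw is at most $\eps$ with probability at least $1-2\eps$, so its expected gap is at most $3\eps$.
Choosing for each $\Sc$ a posterior that nearly maximizes $R_\D(\Q)-R_\Sc(\Q)$ gives $\avg_m^+(\QQ)\le3\eps$.
In all cases, Lemma~\ref{lem:sym} gives $\avg_{m'}(\QQ)\le10\eps$ for $m'$ large enough.
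\end{proof}

\paragraph{Arbitrary distributions.}
Suppose that $\Hc$ is metrizable and each $\ell(h,\cdot)$ is measurable.
The suprema over $\QQ$ and the choice of $\Q_\Sc$ can then be restricted to a countable dense subfamily, so they are measurable.
Let $\D$ be any distribution, let $\Sc'\sim\D^N$, and let $\Sc$ consist of its first $m$ points.
We have $\EE[R_{\Sc'}(h)-R_\Sc(h)\,|\,\Sc]=(1-\frac mN)(R_\D(h)-R_\Sc(h))$.
Drawing $m$ out of $N$ indices with or without replacement differs by at most $\frac{m^2}{2N}$ in total variation.
Jensen's inequality therefore gives
\[
\Big(1-\frac mN\Big)\EE\sup_{\Q\in\QQ}\EE_{h\sim\Q}|R_\D(h)-R_\Sc(h)|\le\dis_m(\QQ)+\frac{m^2}{2N}.
\]
Letting $N\to\infty$ shows that $\dis_m(\QQ)$, and likewise $\avg_m(\QQ)$, is unchanged when all distributions are allowed.
The first half of the proof above uses the bias only at empirical distributions, so it applies to every $\D$.

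\section{Proof of Theorem~\ref{thm:select}}
\label{ap:select}

We relate $\kappa_\eta$ to the optimal risk in both directions.
First, for any $\mu,\nu,\T\in\Delta$ and $s\in[0,1]$,
\begin{equation}\label{eq:swap}
R^*\big(s\mu+(1-s)\T\big)-R^*\big(s\nu+(1-s)\T\big)\le\eta+s\,\kappa_\eta(\mu,\nu).
\end{equation}
Indeed, the task $\T'=s\nu+(1-s)\T$ has an $\eta$-optimal hypothesis $h$ with $R_\mu(h)-R_\nu(h)\le\kappa_\eta(\mu,\nu)$.
Its risk on $s\mu+(1-s)\T$ is $R_{\T'}(h)+s(R_\mu(h)-R_\nu(h))$.

Second, if $t\in(0,1)$ and $h$ minimizes the risk on $t\mu+(1-t)\T$, then
\begin{equation}\label{eq:tilt}
\Ex_\T(h)\le\frac t{1-t}\quad\text{and}\quad t\big(R_\mu(h)-R_\nu(h)\big)\le R^*\big(t\mu+(1-t)\T\big)-R^*\big(t\nu+(1-t)\T\big).
\end{equation}
The first inequality compares $h$ with a minimizer of $R_\T$.
The second holds because the risk of $h$ on $t\nu+(1-t)\T$ is at least the optimal one.

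The key step is that $\kappa$ is approximately convex, with an error that does not depend on the number of terms in the convex combination.

\begin{lemma}\label{lem:convex}
Let $(U,V)$ be a random pair of elements of $\Delta$ that takes finitely many values.
For any $k\ge1$, $\eta>0$ and $\beta\in(0,1]$,
\[
\kappa_\beta(\EE U,\EE V)\le\EE\kappa_\eta(U,V)+\frac2\beta(W_k+k\eta).
\]
\end{lemma}

\begin{proof}
Fix a task $\T$.
Let $t=\beta/(1+\beta)\ge\beta/2$ and $f(\mu)=R^*(t\mu+(1-t)\T)$, which is concave.
Let $(U_j,V_j)_{j\in[k]}$ be independent copies of $(U,V)$, with averages $\bar U$ and $\bar V$.

Given these pairs, draw independently $z_j\sim tU_j+(1-t)\T$, and let $\Sc=(z_1,\dots,z_k)$.
Unconditionally, $\Sc$ is an i.i.d.\ sample from $t\EE U+(1-t)\T$.
Conditionally, its expectation is $t\bar U+(1-t)\T$.
The definition of $W_k$ and Jensen's inequality give
\[
f(\EE U)\le W_k+\EE R^*(\Sc)\le W_k+\EE f(\bar U).
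\]
We now replace $U_j$ with $V_j$ for one index $j$ at a time.
Each replacement changes a component of weight $t/k$, so Equation~\eqref{eq:swap} with $s=t/k$ gives
\[
f(\bar U)-f(\bar V)\le k\eta+\frac tk\sum_{j=1}^k\kappa_\eta(U_j,V_j).
\]
Finally, $\EE f(\bar V)\le f(\EE V)$ by concavity.
Altogether,
\[
f(\EE U)-f(\EE V)\le W_k+k\eta+t\EE\kappa_\eta(U,V).
\]
Equation~\eqref{eq:tilt} provides $h$ with $\Ex_\T(h)\le\beta$ and $R_{\EE U}(h)-R_{\EE V}(h)\le\EE\kappa_\eta(U,V)+(W_k+k\eta)/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $c=\orc_m(\eta)+\frac2\beta(W_k+k\eta)$.
The set of selection rules
\[
K=\prod_{\T\in\Delta}\big\{\Q\in\M(\Hc):\Ex_\T(\Q)\le\beta\big\}
\]
is nonempty, convex and compact for the product topology.
An \emph{attack} is a pair $a=(\D,\tau)$, where $\tau$ maps samples to tasks.
For $q=(\Q_\T)_\T\in K$, let
\[
L_a(q)=\EE_{\Sc\sim\D^m}\big[R_\D(\Q_{\tau(\Sc)})-R_\Sc(\Q_{\tau(\Sc)})\big].
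\]
This function is affine, and it is continuous because $\D$ has finite support.

Consider a finite convex combination of these functions, that is, a random attack $(\D,\tau)$ with finitely many values.
Draw $\Sc\sim\D^m$ and let $\T=\tau(\Sc)$.
For each value of $\T$, apply Lemma~\ref{lem:convex} to the conditional law of $(\D,\Sc)$.
Since the risk is linear in the distribution, we obtain $h_\T$ with $\Ex_\T(h_\T)\le\beta$ and
\[
\EE\big[R_\D(h_\T)-R_\Sc(h_\T)\,\big|\,\T\big]\le\EE\big[\kappa_\eta(\D,\Sc)\,\big|\,\T\big]+\frac2\beta(W_k+k\eta).
\]
Let $q\in K$ select the Dirac measure at $h_\T$ on these tasks, and an optimal hypothesis on all the others.
Taking the expectation over $\T$ shows that the convex combination is at most $c$ at $q$.

By Lemma~\ref{lem:minimax}, a single rule $(\Q_\T)_\T\in K$ satisfies $L_a\le c$ for all attacks.
Let $\QQ=\{\Q_\T:\T\in\Delta\}$.
Then $\bias(\QQ)\le\beta$.
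Letting $\tau(\Sc)$ nearly maximize $R_\D(\Q_\T)-R_\Sc(\Q_\T)$ gives $\avg^+_m(\QQ)\le c$.

For the converse, fix $\D$, $\Sc$, $\T$ and $\beta'>\bias(\QQ)$, and take $\Q\in\QQ$ with $\Ex_\T(\Q)\le\beta'$.
The probability $p$ that $h\sim\Q$ is not $\eta$-optimal for $\T$ is at most $\beta'/\eta$.
Let $x\le1$ be the smallest gap of an $\eta$-optimal hypothesis.
Then $R_\D(\Q)-R_\Sc(\Q)\ge(1-p)x-p\ge x-2\beta'/\eta$.
We take the supremum over $\T$ and the expectation over $\Sc$, and let $\beta'$ decrease to $\bias(\QQ)$.

The last statement is Equation~\eqref{eq:swap} with $s=1$, $\mu=\D$ and $\nu=\Sc$, in expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:round}}
\label{ap:round}

\begin{lemma}\label{lem:dom}
If $\bias(\QQ)\le\beta$, then for any $h\in\Hc$ there is $g_h\in\G_\QQ$ with $g_h(z)\le\ell(h,z)+\beta$ for all $z$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:minimax} to $K=\G_\QQ$ and $L_z(g)=g(z)-\ell(h,z)$.
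A finite convex combination of these functions is given by a task $\T$.
Its minimum over $K$ is at most $\inf_{\Q\in\QQ}R_\T(\Q)-R_\T(h)\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We need a Radon law for $(h,g)\in\Hc\times\G_\QQ$ such that, for every $z$,
\begin{equation}\label{eq:goal}
\EE|\ell(h,z)-g(z)|\le\eta+2\beta\qquad\text{and}\qquad\EE\ell(h,z)\le\ell(h_0,z)+\beta/\eta .
\end{equation}
These laws form a weak-$*$ compact set, and each condition is closed.
It is therefore enough to satisfy Equation~\eqref{eq:goal} on an arbitrary finite set $\Z_0\subseteq\Z$.

The restriction of $g_h$ to $\Z_0$ is the mean of a probability measure on the compact set of loss vectors in $\mathbb R^{\Z_0}$, so it lies in the convex hull of this set.
Hence there is a finitely supported posterior $M_h$ with $\ell(M_h,z)=g_h(z)$ for all $z\in\Z_0$.
Define a Markov chain from $h_0$ by drawing $h_{j+1}\sim M_{h_j}$.
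It can reach only countably many states.
Let $J$ be independent of the chain, with $\PP[J=j]=\eta(1-\eta)^j$ for $j\ge0$.
We take $(h,g)=(h_J,g_{h_J})$.

Fix $z\in\Z_0$ and let $a_j=\EE\ell(h_j,z)\in[0,1]$.
By construction, $a_{j+1}=\EE g_{h_j}(z)\le a_j+\beta$.
Thus $\EE\ell(h_J,z)\le a_0+\beta\EE J\le a_0+\beta/\eta$, which is the second condition.
Moreover,
\[
\EE\big[\ell(h_J,z)-g_{h_J}(z)\big]=\sum_{j\ge0}\eta(1-\eta)^j(a_j-a_{j+1})=\eta a_0-\eta^2\sum_{j\ge1}(1-\eta)^{j-1}a_j\le\eta .
\]
The variable $x=\ell(h_J,z)-g_{h_J}(z)$ is at least $-\beta$, so $|x|\le x+2\beta$.
This gives the first condition.

Taking $h_0$ optimal for a task gives $\bias(\QQ')\le\beta/\eta$.
Finally, let $\Q$ be any $\rho$-rounding of a compact class $\G$.
For any $\D$ and $\Sc$, the triangle inequality gives
\begin{equation}\label{eq:tri}
\EE_{h\sim\Q}|R_\D(h)-R_\Sc(h)|\le2\rho+\sup_{g\in\G}\Big|\EE_\D g-\EE_\Sc g\Big|.
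\end{equation}
With $\rho=\eta+2\beta$ and $\G=\G_\QQ$, this is the bound on $\dis_m(\QQ')$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{ap:main}

We prove the four inequalities, and then the equivalences.

\paragraph{Equation~\eqref{eq:dis}.}
Apply Theorem~\ref{thm:round} with $\beta=\eps^2/16$, $\eta=\eps/4$ and $m=m_\avg(\beta)$.
We obtain $\bias(\QQ')\le\eps/4$ and $\dis_m(\QQ')\le\eps/2+5\eps^2/16\le\eps$.

\paragraph{Equation~\eqref{eq:avg}.}
Let $k=m_\orc(\gamma)$, $\eta=\gamma/k$ and $m=m_\orc(\eta)$.
Theorem~\ref{thm:select} gives $W_k\le2\gamma$.
With $\beta=\eps$, it then gives a family of bias at most $\eps$ such that
\[
\avg_m^+(\QQ)\le\eta+6\gamma/\eps\le7\gamma/\eps=\eps/6 .
\]
By Lemma~\ref{lem:sym}, $\avg_{m'}(\QQ)\le\eps$ for $m'=\max\{m,\lceil\eps^{-2}\rceil\}$.

\paragraph{Equation~\eqref{eq:aug}.}
Let $\beta=\eps/5$, and let $\QQ$ have $\bias(\QQ)\le\beta$ and $\avg_m(\QQ)\le\beta$.
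Write $\mu=t\D+(1-t)\T$, $\hat\mu=t\Sc+(1-t)\T$ and $u=\sup_{\Q\in\QQ}|R_\D(\Q)-R_\Sc(\Q)|$.
The learner outputs $\Q\in\QQ$ with $\Ex_{\hat\mu}(\Q)\le2\beta$.
We have $R_\mu(\Q)\le R^*(\hat\mu)+2\beta+u$ and $R^*(\hat\mu)\le\inf_{\Q'\in\QQ}R_{\hat\mu}(\Q')\le R^*(\mu)+\beta+u$.
So $\Ex_\mu(\Q)\le3\beta+2u$ for all $\T$ and $t$, and $\EE u\le\beta$.

\paragraph{Equation~\eqref{eq:orc}.}
Let $a=\eps^4/34$, $n=m_\aug(a)$ and $m=\lceil n^2/a\rceil$, and let $A$ be the learner of Definition~\ref{def:aug} for $n$ examples.
Draw $\Sc\sim\D^m$, and let $\Sc_0$ consist of $n$ points drawn from $\Sc$ with replacement.
For $\mu\in\{\D,\Sc\}$, let
\[
e_\mu=\sup_{\T,\,t}\Ex_{t\mu+(1-t)\T}\big(A(\Sc_0,\T,t)\big)\in[0,1].
\]
Given $\Sc$, the sample $\Sc_0$ is i.i.d.\ from $\Sc$, so $\EE e_\Sc\le a$.
The $n$ drawn indices are distinct except with probability at most $\frac{n^2}{2m}\le\frac a2$, and in that case $\Sc_0\sim\D^n$.
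So $\EE e_\D\le\frac32a$.

We first compare the optimal risks, by a subsampling argument in the spirit of \citet{SSSS2010}.
Let $\Q_0=A(\Sc_0,\T,1)$ for one fixed $\T$.
Then $\EE R_\Sc(\Q_0)\le\EE R^*(\Sc)+a$.
Given the drawn indices, at least $m-n$ points of $\Sc$ are independent of $\Q_0$, so $\EE R_\Sc(\Q_0)\ge(1-\frac nm)R^*(\D)$.
Since $n/m\le a$, we get
\begin{equation}\label{eq:base}
R^*(\D)-\EE R^*(\Sc)\le2a .
\end{equation}

Now fix any task $\T$.
Let $\lambda=1/\eps$, $N=\lceil2/\eps^2\rceil\le3/\eps^2$, and $\lambda_j=j\lambda/N$ for $0\le j\le N$.
Define
\[
\Q_j=A\Big(\Sc_0,\T,\tfrac1{1+\lambda_j}\Big),\qquad r_j=R_\T(\Q_j),\qquad F_j=R^*(\D+\lambda_j\T),\qquad G_j=R^*(\Sc+\lambda_j\T).
\]
By homogeneity and $1+\lambda_j\le2\lambda$, the excess risk of $\Q_j$ is at most $2\lambda e_\D$ on $\D+\lambda_j\T$, and at most $2\lambda e_\Sc$ on $\Sc+\lambda_j\T$.
Evaluating $\Q_j$ on $\D+\lambda_{j+1}\T$, and $\Q_{j+1}$ on $\Sc+\lambda_j\T$, gives
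\[
F_{j+1}\le F_j+\frac\lambda Nr_j+2\lambda e_\D,\qquad G_j\le G_{j+1}-\frac\lambda Nr_{j+1}+2\lambda e_\Sc .
\]
We sum both inequalities over $j<N$.
The terms $r_j$ telescope, and we obtain
\[
F_N-G_N\le R^*(\D)-R^*(\Sc)+\frac\lambda N+2N\lambda(e_\D+e_\Sc).
\]
A minimizer $h$ of the risk on $\D+\lambda\T$ satisfies $\Ex_\T(h)\le1/\lambda=\eps$ and $R_\D(h)-R_\Sc(h)\le F_N-G_N$.
The right-hand side of the last display does not depend on $\T$, so it bounds $\kappa_\eps(\D,\Sc)$.
Taking expectations and using Equation~\eqref{eq:base}, we conclude that
\[
\orc_m(\eps)\le2a+\frac1{N\eps}+\frac{5Na}\eps\le\frac\eps2+\frac{17a}{\eps^3}=\eps .
\]

\paragraph{The equivalences.}
By Proposition~\ref{prop:families}, \textit{(iii)} means that $m_\avg$ is finite, and \textit{(ii)}$\Rightarrow$\textit{(i)}$\Rightarrow$\textit{(iii)}.
Theorem~\ref{thm:round} with $\beta=\eps^2/16$ and $\eta=\eps/4$ gives \textit{(iii)}$\Rightarrow$\textit{(vi)}.
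By Equation~\eqref{eq:tri}, \textit{(vi)} implies that $m_\dis$ is finite, hence \textit{(ii)}.

Equation~\eqref{eq:aug} gives \textit{(iii)}$\Rightarrow$\textit{(iv)}, and Equations~\eqref{eq:orc} and~\eqref{eq:avg} give \textit{(iv)}$\Rightarrow$\textit{(iii)}.

Under \textit{(iii)}, the converse part of Theorem~\ref{thm:select} and Lemma~\ref{lem:sym} give $\limsup_m\orc_m(\eta)\le\beta+2\beta/\eta$ for every $\beta>0$.
Taking $\D$ to be a point mass shows that $\orc_m(\eta)\ge0$, so \textit{(v)} holds.
Finally, \textit{(v)} implies that $m_\orc$ is finite, hence \textit{(iii)} by Equation~\eqref{eq:avg}.\qed

\section{Proofs of the results of Section~\ref{sec:action}}
\label{ap:action}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
\textit{(a)} Let $\beta=\bias(\QQ)$ and $h\in\Hc$, and write the function of Lemma~\ref{lem:dom} as $g_h=\ell(\Q,\cdot)$.
On the example $(x,h(x))$, the lemma says that $\PP_{h'\sim\Q}[h'(x)\ne h(x)]\le\beta$.
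Hence $|g_h-\ell(h,\cdot)|\le\beta$ everywhere, which proves the claim.

\textit{(b)} Let $\beta=\eps^2/16$ and $\eta=\eps/4$.
Let $\QQ$ have $\bias(\QQ)\le\beta$ and $\avg_m(\QQ)\le\beta$, and let $K$ be its closed convex hull.
Each $\Q\in\M(\Hc)$ has a barycenter $\bar h_\Q\in\Hc$, which depends continuously on $\Q$ \citep[Prop.~1.1]{Phelps2001}.
Fix $h_0\in\Hc$, and for $\Q\in K$ define
\[
h_\Q=(1-\eta)\bar h_\Q+\eta h_0,\qquad\Gamma(\Q)=\big\{\Q'\in K:\ \forall z,\ \ell(\Q',z)\le\ell(h_\Q,z)+\beta\big\}.
\]
The sets $\Gamma(\Q)$ are convex, they are nonempty by Lemma~\ref{lem:dom}, and the graph of $\Gamma$ is closed.
Such a map, on a compact convex subset of a Hausdorff locally convex space, has a fixed point $\Q\in\Gamma(\Q)$ \citep{Glicksberg1952}.
With $g=\ell(\Q,\cdot)\in\G_\QQ$ and $h=h_\Q$, the fixed point property and Jensen's inequality give
\[
g-\beta\le\ell(h,\cdot)\le(1-\eta)g+\eta\,\ell(h_0,\cdot).
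\]
So $|\ell(h,\cdot)-g|\le\eta$.
Substituting $g\le\ell(h,\cdot)+\beta$ on the right gives $\ell(h,\cdot)\le\ell(h_0,\cdot)+\beta/\eta$.
As $h_0$ varies, these hypotheses $h$ form a family of Dirac measures with bias at most $\eps/4$ and $\avg_m\le\beta+2\eta\le\eps$.

In both cases $m_\uc$ is finite whenever $m_\avg$ is, and Proposition~\ref{prop:families} gives the last statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jam}]
Let $\mathcal P$ be the product of the uniform distributions, and $N=\lceil\log_2(9/\eps^2)\rceil$.
The posterior $\Q_\Sc$ copies the first $N$ coordinates of an empirical risk minimizer and draws the others uniformly.
Then $D_2(\Q_\Sc\|\mathcal P)=N(N+1)\ln2$.
A uniform channel in band $n$ is jammed with probability at most $2^{-n}$, so $\Ex_\Sc(\Q_\Sc)\le2^{-N}\le\eps^2/9$.

For some $m=O(\eps^{-2}\ln^2(2/\eps))$, the bound of Equation~\eqref{eq:renyi} with $\delta=\eps/3$ is at most $\eps/3$, and each of the events
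\[
R_\D(h)\le R_\Sc(h)+\eps/3,\qquad R_\Sc(h)\le R^*(\Sc)+\eps/3,\qquad R^*(\Sc)\le R^*(\D)+\eps/3
\]
has probability at least $1-\eps/3$.
This follows respectively from the bound, from Markov's inequality, and from Hoeffding's inequality for a minimizer of $R_\D$.
Thus Definition~\ref{def:learn} is met.

Now let $\Hc'\subseteq\Hc$ have bias less than $1$, and fix $n$.
The set $J=\{h_n:h\in\Hc'\}$ has more than $2^n$ elements, since otherwise every $h\in\Hc'$ would have excess risk $1$ on the example $(n,J)$.
Choose hypotheses $h^\sigma\in\Hc'$, for $\sigma\in\{0,1\}^n$, with distinct $n$-th coordinates.
For $i\in[n]$, let $z_i=(n,\{h^\sigma_n:\sigma_i=1\})$, so that $\ell(h^\sigma,z_i)=\sigma_i$.
Let $\D$ be uniform on $z_1,\dots,z_n$.
Given $\Sc$, the choice $\sigma_i=\mathbf 1[z_i\notin\Sc]$ yields a gap of at least $1-m/n$.
Since $n$ is arbitrary, $\avg_m(\Hc')=1$ for every $m$.
\end{proof}

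\begin{proof}[Proof of Proposition~\ref{prop:sco}]
By a standard packing argument, for some $d=O(n)$ there are unit vectors $u_\sigma\in\mathbb R^d$, $\sigma\in\{0,1\}^n$, with pairwise inner products at most $\frac12$.
Let $\Pi$ be the projection on the first $d$ coordinates, and consider the examples
\[
z_i(h)=\max\Big\{0,\ \max_{\sigma:\sigma_i=1}\langle h,u_\sigma\rangle-\tfrac12\Big\},\qquad y_\sigma(h)=\tfrac12\|\Pi h-u_\sigma\| .
\]
We have $z_i(u_\sigma)=\sigma_i/2$.
Let $\beta>\bias(\QQ)$.
The task concentrated on $y_\sigma$ provides $\Q_\sigma\in\QQ$ with $\EE_{h\sim\Q_\sigma}\|\Pi h-u_\sigma\|\le2\beta$, so that $|\ell(\Q_\sigma,z_i)-\sigma_i/2|\le2\beta$ for all $i$.
With $\D$ uniform on $z_1,\dots,z_n$ and $\sigma_i=\mathbf 1[z_i\notin\Sc]$, we obtain
\[
\avg_m(\QQ)+4\,\bias(\QQ)\ge\tfrac12\big(1-\tfrac mn\big).
\]
Hence $m_\avg(\eps)>n/2$ for $\eps<1/20$.
In $\ell_2$ the integer $n$ is arbitrary, and we conclude with Proposition~\ref{prop:families}.
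\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{ap:sharp}

For disjoint sets $E_j\subseteq\Z$, bounding a maximum by a Euclidean norm gives
\begin{equation}\label{eq:disjoint}
\EE_{\Sc\sim\D^m}\max_j|\D(E_j)-\Sc(E_j)|\le\Big(\sum_j\D(E_j)/m\Big)^{1/2}\le\frac1{\sqrt m}.
\end{equation}

\subsection{The accuracy must be squared}

Let $n=2N$, $C=\{0,1\}^n$ and $\Z=C\sqcup[n]$.
The hypotheses are the triples $(\sigma,j,s)$ with $\sigma\in C$, $0\le j\le L$ and $s\in\{0,1\}$.
On an example $\sigma'\in C$, the loss is $j/L^2$ if $\sigma'=\sigma$, and $1$ otherwise.
On an example $i\in[n]$, it is $0$ if $j=L$, and
\[
\frac{L-j+(-1)^{\sigma_i+s}}{2L}\qquad\text{if }j<L .
\]

\textbf{Upper bound.}
Let $\Q_{\sigma,j}$ draw $s$ uniformly.
Its loss on $[n]$ is the constant $(L-j)/(2L)$.
For $j<L$, the loss of $\Q_{\sigma,j+1}$ exceeds that of $(\sigma,j,s)$ by at most $1/L^2$ on every example, and $\Q_{\sigma,L}$ has the same loss as $(\sigma,L,s)$.
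So the family of all $\Q_{\sigma,j}$ has bias at most $1/L^2=64\eps^2$.
Its losses have the form $b+(1-b)\mathbf 1_C-b'\mathbf 1_{\{\sigma\}}$ with $b,b'\in[0,1]$.
By Equation~\eqref{eq:disjoint}, $\avg_m\le2/\sqrt m$, which equals $1/L^2$ for $m=4L^4$.

\textbf{Lower bound.}
Let $\bias(\QQ)\le\eps$.
For each $\sigma$, some $\Q_\sigma\in\QQ$ has loss at most $2\eps=1/(4L)$ on the example $\sigma$.
By Markov's inequality, it puts mass at least $3/4$ on the hypotheses $(\sigma,j,s)$ with $j<L$.
Let $\D$ be uniform on $[n]$, let $m\le N$, and take $\sigma_i=\mathbf 1[i\notin\Sc]$.
Each of these hypotheses has $|R_\D-R_\Sc|\ge(1-m/n)/L\ge1/(2L)$.
Hence $\dis_m(\QQ)\ge3/(8L)>\eps$.\qed

\subsection{One accuracy of the oracle does not suffice}

Let $k=2r^3$, $L=20k$ and $C=(\{0,1\}^n)^L$, where $n$ is chosen at the end.
A \emph{line} $\theta$ is a set of $2^n$ elements of $C$ that agree on all coordinates but one, denoted by $j(\theta)$.
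Each element lies on $L$ lines, and two distinct elements lie on at most one common line.
To each line we attach a block $\Z_\theta=\{\theta\}\times[n]$, and $\Z$ is the disjoint union of $C$ and of the blocks.
For $c\in C$, let
\[
E_c=\big\{(\theta,i):c\in\theta\text{ and the $i$-th bit of }c_{j(\theta)}\text{ is }1\big\}.
\]
A hypothesis is a pair $(c,J)$, where $c\in C$ and $J$ is a set of at most $k$ lines.
Its loss is the indicator of
\[
(C\setminus\{c\})\ \cup\ \Big(E_c\setminus\bigcup_{\theta\in J}\Z_\theta\Big).
\]
Thus $c$ writes one pattern on each of $L$ blocks, and may erase $k$ of them.

\textbf{Upper bound.}
Fix $\D$.
Call a line \emph{heavy} if $\D(\Z_\theta)>1/(2r^2)$, and \emph{light} otherwise.
There are fewer than $2r^2$ heavy lines.
Call $c$ \emph{large} if the blocks of the light lines through $c$ have total mass more than $1/r$.
There are fewer than $2r$ large elements, since otherwise Bonferroni's inequality would give
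\[
1\ge2r\cdot\frac1r-\binom{2r}2\frac1{2r^2}>1 .
\]

Given a task $\T$, take an optimal $(c,J)$.
We may assume $|J|=k$, because enlarging $J$ never increases the loss.
Remove from $J$ the $2r^2$ lines with the smallest $\T(\Z_\theta)$, and add all the heavy lines.
The resulting hypothesis has excess risk at most $2r^2/k=1/r$ on $\T$.

We bound its gap uniformly in $\T$.
The examples in $C$ contribute at most $|\D(C)-\Sc(C)|+\max_{c'}|\D(c')-\Sc(c')|$.
If $c$ is not large, the blocks contribute at most $1/r$.
If $c$ is large, they contribute at most
\[
\sum_{c'\text{ large}}\Big(|\D(E_{c'})-\Sc(E_{c'})|+k\max_\theta|\D(E_{c'}\cap\Z_\theta)-\Sc(E_{c'}\cap\Z_\theta)|\Big).
\]
By Equation~\eqref{eq:disjoint},
\[
\orc_m(2/r)\le\orc_m(1/r)\le\frac1r+\frac{2+2r(k+1)}{\sqrt m}\le\frac1r+\frac{8r^4}{\sqrt m},
\]
which equals $2/r$ for $m=64r^{10}$.

\textbf{Lower bound.}
Let $\bias(\QQ)\le1/20$.
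For each $c$, the task concentrated on $c$ provides $\Q_c\in\QQ$ with mass at least $9/10$ on the hypotheses $(c,\cdot)$.
For $\theta\ni c$, let $b(c,\theta)$ be the probability that a draw from $\Q_c$ is not of the form $(c,J)$ with $\theta\notin J$.
Its average over the $L$ lines through $c$ is at most $1/10+k/L=3/20$.
By double counting, some line $\theta$ has an average of $b(c,\theta)$ over $c\in\theta$ that is at most $3/20$.
Index the elements of this line by $\sigma=c_{j(\theta)}\in\{0,1\}^n$, and write $\Q_\sigma$ and $b_\sigma$ accordingly.
Then $|\ell(\Q_\sigma,(\theta,i))-\sigma_i|\le b_\sigma$ for all $i$.

Let $\D$ be uniform on $\Z_\theta$ and $\Sc\sim\D^N$.
Let $\sigma$ be $0$ on the sampled indices and uniformly random elsewhere.
The law of $\sigma$ is invariant under permutations of $[n]$, and its number of ones follows a mixture of the laws $\mathrm{Bin}(n-u,\frac12)$ with $u\le N$.
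Its total variation distance to the uniform law therefore tends to $0$ as $n\to\infty$.
Hence, uniformly in $\QQ$,
\[
\avg_N(\QQ)\ge\EE\big[R_\D(\Q_\sigma)-R_\Sc(\Q_\sigma)\big]\ge\frac12\Big(1-\frac Nn\Big)-2\EE b_\sigma\ge\frac15-o(1).
\]
For $n$ large this exceeds $1/20$, and the monotonicity in Lemma~\ref{lem:sym} gives $m_\avg(1/20)>N$.\qed

\end{document}
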